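\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\floc}{f^{\mathrm{loc}}_{D_n}}
\newcommand{\fglob}{\bar f_{D_n,\lambda,k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Localized SVMs Inherit the Learning Rates\\ of Global SVMs with Radial Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

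\begin{document}
\maketitle

\begin{abstract}
Localized support vector machines (SVMs) are known to inherit consistency from
global SVMs. We show that, for the least squares loss in fixed dimension, they
also inherit their accuracy, distribution by distribution. We construct a single
localized Gaussian SVM whose expected excess risk is at most a polylogarithmic
factor times the sum of $1/n$ and the expected excess risk of the best global
SVM. The latter may use any scale mixture of Gaussian kernels, and its kernel,
length scales and regularization parameter may be chosen with full knowledge of
the distribution, subject only to very wide bounds. The outputs have to be
bounded and noisy, but nothing is assumed about the input distribution or the
regression function. The method can be trained in nearly linear time and
evaluated in polylogarithmic time. We also exhibit a distribution on which it is
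polynomially more accurate than every global SVM with an isotropic kernel.

\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, learning rates,
kernel methods, support vector machines, risk comparison
\end{abstract}

\section{Introduction}\label{sec:intro}

A localized support vector machine (SVM) divides the input space into regions
and trains a separate SVM on each of them. This saves computation, and it lets
the hyperparameters follow the local behavior of the target function. On the
other hand, each local SVM sees only a small part of the data. It is therefore
natural to ask how much of the quality of a global SVM survives localization.

\citet{koehler2023} gave a qualitative answer: $L_p$- and risk consistency
survive, with almost no assumptions on the distribution. Consistency, however,
leaves open whether the localized method needs far more data than the global
one. The known quantitative results, which we review in
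Section~\ref{sec:overview}, concern particular classes of distributions or
assume that the regions suit the kernel. Moreover, they compare an upper bound
for one method with an upper bound for the other. They do not exclude that a
well-tuned global SVM is much better on a given distribution.

In this paper, we exclude this for least squares regression with radial kernels.
We define one localized SVM $\floc$ and prove that
\begin{align*}
\E\,\Ex(\floc)\;\le\;\operatorname{polylog}(n)\cdot
\Big(\inf_{k,\lambda}\,\E\,\Ex(\fglob)+\frac1n\Big),
\end{align*}
where $\Ex$ is the excess risk and $\fglob$ is the (clipped) global SVM with
kernel $k$ and regularization parameter $\lambda$. The right hand side contains
the \emph{actual} risk of the global SVM. The infimum includes Gaussian,
Laplacian, Mat\'ern and rational quadratic kernels as well as their mixtures.
The input distribution and the regression function are arbitrary. Hence every
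learning rate of such global SVMs, whether or not it has been proven yet, holds
for $\floc$ up to logarithmic factors.

Section~\ref{sec:pre} introduces the global SVMs which serve as competitors,
and Section~\ref{sec:loc} introduces the localized SVM. The results are stated
in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. The proofs
are given in the two appendices.

\section{Prerequisites}\label{sec:pre}

The following setting is used throughout.

\begin{ass}\label{ass:general}
Let $\X=[0,1)^d$ and $\Y=[-1,1]$, and let $\Prob$ be a Borel probability measure
on $\X\times\Y$. The data set $D_n=((x_1,y_1),\dots,(x_n,y_n))$ consists of
$n\ge3$ independent copies of a pair $(X,Y)$ with distribution $\Prob$.
\end{ass}

We work with the least squares loss. Its risk
$\mathcal R(f):=\E(Y-f(X))^2$ is minimized by $f^*(x):=\E[Y\,|\,X=x]$, and the
\emph{excess risk} is
\begin{align*}
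\Ex(f):=\mathcal R(f)-\mathcal R(f^*)=\|f-f^*\|_{L_2(\Prob^X)}^2 .
\end{align*}
Our results thus concern risks and $L_2$-errors at the same time. For a kernel
$k$ with reproducing kernel Hilbert space (RKHS) $H$ and for $\lambda>0$, the
\emph{global SVM}, also known as kernel ridge regression, is
\begin{align*}
f_{D_n,\lambda,k}:=\arg\min_{f\in H}\;
\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_H^2 ,
\end{align*}
cf.\ \citet{steinwart2008}. We write $\bar f:=\max\{-1,\min\{f,1\}\}$ for the
clipped version of a function $f$. Clipping never increases the risk, so a
comparison with $\fglob$ implies the same comparison with $f_{D_n,\lambda,k}$.

\begin{dfn}\label{def:radial}
We call $k$ a \emph{radial kernel} if there are $\theta\in(0,1]^d$ and a
probability measure $\nu$ on $(0,\infty]$ such that
\begin{align*}
k(x,x')=\int g_\gamma(x,x')\,\mathrm d\nu(\gamma),\qquad
g_\gamma(x,x'):=\exp\big(-\|\Theta(x-x')\|_2^2/\gamma^2\big),
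\end{align*}
where $\Theta:=\operatorname{diag}(\theta)$. It is \emph{isotropic} if
$\theta_1=\dots=\theta_d$. For $B\ge n$, the pair $(k,\lambda)$ is called
\emph{$B$-admissible} if
\begin{align*}
\lambda\ge1/B,\qquad \min_{1\le t\le d}\theta_t\ge1/B,\qquad
\nu\big((0,1/B)\big)\le\lambda/n .
\end{align*}
\end{dfn}

By \citet{schoenberg1938}, every continuous function of the Euclidean distance
which equals $1$ at the origin and is positive definite in all dimensions has
such a representation. The vector $\theta$ allows for a separate length scale in
each coordinate.

\begin{rem}\label{rem:admissible}
Admissibility is a weak requirement, because our bounds depend only on $\ln B$.
If $\kappa(u):=\int\exp(-u^2/\gamma^2)\,\mathrm d\nu(\gamma)$ is the profile of
the kernel, then $(1-e^{-1})\,\nu((0,u))\le1-\kappa(u)$. Fix a profile which is
H\"older continuous at $0$, as it is for all kernels named in the introduction,
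and fix $a>0$. For $B=n^{\ln n}$ and large $n$, all length scales in
$[n^{-a},n^a]$ and all $\lambda\ge n^{-a}$ are then admissible.
\end{rem}

\section{Localized Approach}\label{sec:loc}

We first place our question among the existing results and then define the
method.

\subsection{Overview of earlier work}\label{sec:overview}

Consistency of localized SVMs has been proven by \citet{hable2013},
\citet{dumpert2018} and \citet{koehler2023}. Learning rates for Gaussian kernels
were obtained by \citet{meister2016} under Besov smoothness, by
\citet{hamm2022} under assumptions on the smoothness and the intrinsic
dimension, and by \citet{blaschzyk2022} for classification under margin
conditions. For general kernels, the analyses of \citet{tandon2016},
\citet{muecke2019} and \citet{carratino2021} recover the bounds known for the
global SVM, provided that the effective dimensions of the regions do not add up
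to much more than the global one. Our result needs no condition of any of these
types.

Comparisons of actual risks are known in other settings. For fixed designs,
\citet{dhillon2013} showed that principal component regression is never worse
than ridge regression by more than a constant factor. There, both methods use
the same kernel and its eigenfunctions. The maxiset approach
\citep{kerkyacharian2002} compares linear smoothers with thresholding and local
bandwidth selection in regular models, where the functions learned at a given
rate are described by smoothness spaces. In our situation the kernel of the
competitor is unknown to the method, and the input distribution may be singular
or have structure on many scales. To our knowledge, no comparison between
localized and global SVMs in this generality has been available.

Several of our tools are classical. We select the regions by dyadic CART
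\citep{donoho1997}, see also \citet{binev2007}, and analyze this selection by
complexity regularization \citep[Chapter~12]{gyorfi2002}. Decomposing a radial
kernel into Gaussians and expanding these on boxes is common in fast summation
methods \citep{greengard1991,beylkin2005}. Relating eigenvalue counts to boxes
of large mass goes back to \citet{birman1967}, see also \citet{fefferman1983}.
The new step is Lemma~\ref{lem:structure}, which turns small leave-one-out
errors of a global SVM into a small regionalization on which the target is well
approximated.

\subsection{Definition of the localized SVM}\label{sec:method}

The method has a single parameter $B\ge n$, for which $B=n^{\ln n}$ is a
universal choice. Put
\begin{align*}
\ell:=\ln B,\qquad J:=\lceil3\log_2B\rceil,\qquad q:=\lceil\ell\rceil,\qquad
\tau:=B^{-5d-2},\qquad\rho:=\ell^{d+2}.
\end{align*}
A \emph{box} is a subset of $\X$ which is a product of half-open dyadic
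intervals of length at least $2^{-J}$. A \emph{dyadic regionalization} is a
partition of $\X$ into boxes which arises from $\{\X\}$ by repeatedly halving
one box along one coordinate.

Each box $Q$ is equipped with the Gaussian kernel whose bandwidths are the side
lengths of $Q$. That is, if $z_Q\colon Q\to[0,1)^d$ is the coordinatewise
increasing affine bijection, then
\begin{align}\label{eq:localkernel}
k_Q(x,x'):=e^{-\|z_Q(x)-z_Q(x')\|_2^2}
=\sum_{\mu\in\mathbb N_0^d}e_\mu(x)e_\mu(x'),\qquad
e_\mu:=\sqrt{\frac{2^{|\mu|}}{\mu!}}\;z_Q^\mu\,e^{-\|z_Q\|_2^2}.
\end{align}
Let $H_Q$ be its RKHS. The \emph{local SVM} $f_Q$ is the minimizer in
\begin{align*}
S_Q:=\min_{f\in H_Q}\;\sum_{i\le n:\,x_i\in Q}(y_i-f(x_i))^2+\tau\|f\|_{H_Q}^2 .
\end{align*}

\begin{dfn}\label{def:method}
Let $\Reg_n$ be a dyadic regionalization which minimizes
$\sum_{Q\in\Reg}(S_Q+\rho)$, with ties being broken by a fixed rule. The
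\emph{localized SVM} is defined by $\floc(x):=\bar f_Q(x)$ for
$x\in Q\in\Reg_n$. Its \emph{truncated version} is defined in the same way, but
with the series in \eqref{eq:localkernel} restricted to $|\mu|\le q$.
\end{dfn}

Apart from the clipping and from the regions being chosen on the training data,
this is a localized SVM of the form studied by \citet{koehler2023}, with
indicator functions as weights. Each local SVM effectively has only
$O(\ell^d)$ degrees of freedom. The method therefore cannot match a global SVM
by simply leaving $\X$ undivided. Its capacity comes from localization.

\section{Comparison of Localized and Global SVMs}\label{sec:main}

From now on, $C$ denotes positive constants which depend only on $d$ and may
change from line to line. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:general} be satisfied, let $B\ge n$, and assume that
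$\Var(Y\,|\,X)\ge\sigma^2>0$ almost surely. Then both versions of the localized
SVM satisfy
\begin{align}\label{eq:main}
\E\,\Ex(\floc)\le C\,(\ln B)^{2d+4}
\left(\frac1{\sigma^{6}}\,\inf_{(k,\lambda)}\E\,\Ex(\fglob)+\frac1n\right),
\end{align}
where the infimum is taken over all $B$-admissible pairs. The truncated version
can be trained with $Cn(\ln B)^{3d}$ operations and evaluated at a point with
$C(\ln B)^d$ operations.
\end{thm}

Here, arithmetic operations, comparisons and evaluations of elementary functions
on real numbers count as one operation each. The theorem requires no smoothness
of $f^*$, no density of $\Prob^X$ and no decay of eigenvalues. It also covers
$\lambda\ll1/n$, where the global SVM may nearly interpolate the data.

\begin{rem}\label{rem:noise}
The lower bound on the variance is only used to bound the risk of the global SVM
from below. For an arbitrary $\Prob$, let $\tilde\Prob$ be the distribution of
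$(X,(Y+\varepsilon)/2)$, where $\varepsilon$ is an independent uniform sign.
Then \eqref{eq:main} holds with $\sigma=1/2$ if the left hand side refers to
$\Prob$ and the right hand side to $\tilde\Prob$.
\end{rem}

Choosing $B=n^{\ln n}$ immediately yields the inheritance of learning rates.

\begin{cor}\label{cor:rates}
Let $\Prob$ be as in Theorem~\ref{thm:main} and let $B=n^{\ln n}$. Let the pairs
$(k_n,\lambda_n)$, which may depend on $\Prob$, be $B$-admissible for large $n$.
If $\E\,\Ex(\bar f_{D_n,\lambda_n,k_n})=O(\delta_n)$ for some $\delta_n\ge1/n$,
then
\begin{align*}
\E\,\Ex(\floc)=O\big(\delta_n(\ln n)^{4d+8}\big).
\end{align*}
\end{cor}

\begin{exa}
Let $k$ be a radial kernel with H\"older continuous profile and let $T$ be its
integral operator on $L_2(\Prob^X)$. Assume that the $i$-th eigenvalue of $T$ is
of order $i^{-a}$ for some $a>1$, and that $f^*$ lies in the range of $T^{c/2}$
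for some $c\in(1,2]$. By \citet{caponnetto2007}, the global SVM with kernel $k$
learns at the rate $n^{-ac/(ac+1)}$ for a suitable polynomial choice of
$\lambda_n$. In the situation of Corollary~\ref{cor:rates}, the localized SVM
attains this rate up to logarithmic factors. It uses neither $a$ nor $c$, nor
the kernel $k$ in terms of which the assumptions are formulated.
\end{exa}

The roles of the two methods cannot be exchanged. Linear estimators are well
known to be suboptimal in the minimax sense for functions with jumps
\citep[cf.][]{donoho1998}. The next result gives a version for one fixed
distribution, so that the global SVM may again be tuned to that distribution.

\begin{thm}\label{thm:strict}
Let $d=2$, and let $X$ be uniformly distributed on the circle with center
$(\frac12,\frac12)$ and radius $\frac14$. Let $f^*$ equal $\frac12$ on
$[0,\frac12)\times[0,1)$ and $0$ elsewhere, and let $Y=f^*(X)+\varepsilon/2$
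with an independent uniform sign $\varepsilon$. Then there is an absolute
constant $c>0$ such that
\begin{align*}
\E\,\Ex(\floc)\le\frac{C(\ln B)^4}{n}\qquad\text{and}\qquad
\E\,\Ex(\fglob)\ge\frac{c}{\sqrt n}
\end{align*}
for all isotropic radial kernels $k$ and all $\lambda>0$.
\end{thm}

\section{Discussion}\label{sec:disc}

For least squares regression in fixed dimension, localization costs at most
logarithmic factors relative to a global SVM with a radial kernel, and it can
gain a power of $n$. The reason becomes visible when the kernel is split into
dyadic scales. At each scale, some boxes contain enough data for the global SVM
to fit structure of that size. The global SVM pays for each of them with a
variance of order $1/n$, so the localized SVM can afford to turn them into
regions. On all other boxes, the contribution of that scale to the mean of the
global SVM is bounded by its bias, up to logarithmic factors. It can therefore
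be dropped.

The result has limits. The logarithmic factor is large and grows quickly with
$d$, so Theorem~\ref{thm:main} is a statement about rates and not about small
samples or high dimensions. The hyperparameters of the competitor may depend on
$\Prob$ and $n$, but not on the realized sample. Finally, the proof uses that
the global SVM is linear in the outputs. It does not cover the other
distance-based losses or the unbounded outputs for which \citet{koehler2023}
proves consistency.

\appendix

\section{Auxiliary Results}\label{app:aux}

Since $\Ex(\floc)\le4$ and $3\le n\le B$, our upper bounds on this risk are
trivial for bounded $B$. We therefore assume in both appendices that $B$ exceeds
a sufficiently large constant depending only on $d$. In particular, as
$q\ge\ln B$, we may assume
\begin{align}\label{eq:taylor}
\frac{(2d)^{q+1}}{(q+1)!}\le B^{-8d-4}.
\end{align}

The two methods are linked by a quantity which involves one additional input.
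Let $m:=n+1$, $x_1,\dots,x_m\in\X$ and $\Lambda:=n\lambda$, and define
\begin{align*}
K:=\big(k(x_i,x_{i'})\big)_{i,i'\le m}+\Lambda I,\qquad
v_i:=\frac1{(K^{-1})_{ii}},\qquad V:=\operatorname{diag}(v),\qquad A:=VK^{-1}.
\end{align*}
Then $A_{ii}=1$, and $v_i\ge\Lambda$ because $K\succeq\Lambda I$. For
$f\colon\X\to[-1,1]$, put
\begin{gather*}
\alpha:=K^{-1}\big(f(x_i)\big)_{i\le m},\qquad b:=V\alpha,\\
r_i:=b_i^2+\sum_{i'\ne i}A_{ii'}^2,\qquad N(f):=\sum_{i=1}^m\min\{r_i,1\}.
\end{gather*}
We call the index $i$, and the point $x_i$, \emph{good} if $r_i\le1$ and
\emph{bad} otherwise. Note that
\begin{align}\label{eq:alpha}
\|\alpha\|_1\le\sqrt m\,\|\alpha\|_2\le m/\Lambda\le2/\lambda .
\end{align}

Lemma~\ref{lem:lower} bounds the risk of the global SVM from below by means of
$N(f^*)$. The remaining lemmas bound the risk of the localized SVM from above by
means of the same quantity.

\begin{lem}\label{lem:lower}
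Let $\Var(Y\,|\,X)\ge\sigma^2$ almost surely, let $k$ be a radial kernel and let
$\lambda>0$. If $x_1,\dots,x_m$ are drawn independently from $\Prob^X$, then
\begin{align*}
\E\,\Ex(\fglob)\ge\frac{\sigma^6}{228\,m}\;\E\,N(f^*).
\end{align*}
\end{lem}

\begin{proof}
Draw $m$ observations from $\Prob$, put $\xi_i:=y_i-f^*(x_i)$, and let $f^{-i}$
be the global SVM trained on all observations except the $i$-th. By
exchangeability,
\begin{align*}
\E\,\Ex(\fglob)=\frac1m\sum_{i=1}^m\E\big(\bar f^{-i}(x_i)-f^*(x_i)\big)^2 .
\end{align*}
Blockwise inversion of $K$ yields the classical leave-one-out identity
$y_i-f^{-i}(x_i)=(Ay)_i$, cf.\ \citet[Chapter~4]{wahba1990}. Hence
\begin{align*}
W:=f^*(x_i)-f^{-i}(x_i)=b_i+\sum_{i'\ne i}A_{ii'}\xi_{i'} .
\end{align*}

Condition on the inputs and assume $r_i>0$. The $\xi_{i'}$ are independent and
centered, they are bounded by $2$, and their variances lie in $[\sigma^2,1]$.
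Thus $s^2:=\E W^2\in[\sigma^2r_i,r_i]$. If $s_0^2$ is the variance of $W$, then
$\E(W-b_i)^4\le3s_0^4+4r_is_0^2\le7r_is_0^2$, and therefore
\begin{align*}
\E W^4\le8\,(b_i^4+7r_is_0^2)\le56\,r_is^2 .
\end{align*}
From $\sigma^2\le1-f^*(x_i)^2$ we get $1-|f^*(x_i)|\ge u:=\sigma^2/2$, so that
$|\bar f^{-i}(x_i)-f^*(x_i)|\ge\min\{|W|,u\}$. The Cauchy--Schwarz inequality
now gives
\begin{align*}
\E\min\{W^2,u^2\}\ge\E\,\frac{u^2W^2}{W^2+u^2}
\ge\frac{u^2s^4}{\E W^4+u^2s^2}
\ge\frac{\sigma^6}{4}\cdot\frac{r_i}{56r_i+1}
\ge\frac{\sigma^6}{228}\min\{r_i,1\}.
\end{align*}
Averaging over $i$ and over the inputs proves the assertion.
\end{proof}

The next three lemmas are deterministic. For them, fix a $B$-admissible pair
$(k,\lambda)$, points $x_1,\dots,x_m\in\X$ and a function
$f\colon\X\to[-1,1]$, and write $N:=N(f)$.

We split the kernel into scales. Let $\Gamma_0:=[1,\infty]$ and
$\Gamma_j:=[2^{-j},2^{1-j})\cap[1/B,\infty)$ for $j=1,\dots,J$. With
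$k_j:=\int_{\Gamma_j}g_\gamma\,\mathrm d\nu(\gamma)$ and $c_j:=\nu(\Gamma_j)$,
admissibility yields
\begin{align}\label{eq:split}
k=k_0+\dots+k_J+k_{\mathrm{fine}},\qquad0\le k_{\mathrm{fine}}\le\lambda/n,
\end{align}
where all summands are kernels.

Each scale comes with a grid. Let $\theta_t'\le1$ be the power of two in
$[\theta_t,2\theta_t)$, and let $\G_j$ be the partition of $\X$ into boxes with
side lengths $h_{j,t}:=\min\{1,2^{-j}/\theta_t'\}$. We call its elements the
boxes of \emph{level} $j$, and we distinguish boxes of different levels even if
they coincide as sets. We have $\G_0=\{\X\}$, and each box of level $j<J$ splits
into at most $2^d$ boxes of level $j+1$, its \emph{children}.

Index $\G_j$ by integer vectors in the natural way, and let $\dist(Q,Q')$ be the
maximum norm of the difference of the indices. We have
$\theta_th_{j,t}\le2^{-j}$, and $\theta_th_{j,t}>2^{-j-1}$ whenever
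$h_{j,t}<1$. For $x\in Q\in\G_j$ and $x'\in Q'\in\G_j$, this implies
\begin{align}\label{eq:decay}
0\le k_j(x,x')\le c_j\,\omega\big(\dist(Q,Q')\big),\qquad
k_j(x,x')\ge e^{-d}c_j\ \text{ if }Q=Q',
\end{align}
where $\omega(u):=\exp(-(u-1)_+^2/16)$. Finally, for $Q\in\G_j$ put
\begin{align*}
m_Q:=\#\{i:x_i\in Q\},\qquad w_Q:=\sum_{i:\,x_i\in Q}\frac1{v_i},
\end{align*}
and call $Q$ \emph{heavy} if $c_jw_Q>4e^d$.

\begin{lem}\label{lem:heavy}
Each level contains at most $CN$ heavy boxes.
\end{lem}

\begin{proof}
The symmetric matrix $F:=V^{1/2}K^{-1}V^{1/2}$ has unit diagonal, and
\begin{align*}
F_{ii'}^2=A_{ii'}A_{i'i}\le\tfrac12\big(A_{ii'}^2+A_{i'i}^2\big).
\end{align*}
Its principal submatrix on the good indices therefore has squared Frobenius
distance at most $\sum_{i\text{ good}}r_i$ from the identity. So this submatrix
has at most $4\sum_{i\text{ good}}r_i$ eigenvalues below $1/2$. By interlacing,
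each bad index adds at most one such eigenvalue. Hence
$F^{-1}=V^{-1/2}KV^{-1/2}$ has at most $4N$ eigenvalues above $2$. In other
words, a subspace on which $u^\top Ku>2u^\top Vu$ for all $u\ne0$ has dimension
at most $4N$.

Choose an integer $L$, depending only on $d$, such that
$\sum_{z\in L\Z^d\setminus\{0\}}\omega(\|z\|_\infty)\le e^{-d}/2$. Let
$\mathcal H$ be the set of heavy boxes of level $j$ whose indices lie in a given
residue class modulo $L$. For $Q\in\mathcal H$, let $u_Q\in\R^m$ be the
probability vector with entries $1/(v_iw_Q)$ if $x_i\in Q$ and $0$ otherwise.
Consider $u=\sum_{Q\in\mathcal H}a_Qu_Q$ with $a\ne0$. Since $k-k_j$ is a
kernel, \eqref{eq:decay} and diagonal dominance give
\begin{align*}
u^\top Ku\ge\sum_{i,i'}u_iu_{i'}k_j(x_i,x_{i'})
\ge\frac{c_j}{2e^d}\|a\|_2^2
>2\sum_{Q\in\mathcal H}\frac{a_Q^2}{w_Q}=2u^\top Vu .
\end{align*}
Thus $|\mathcal H|\le4N$, and there are only $L^d$ residue classes.
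\end{proof}

If $\lambda$ is small, the numbers $v_i$ can differ by many orders of magnitude.
The following lemma nevertheless relates the weight of a box to the number of
its points.

\begin{lem}\label{lem:count}
Let $p:=(2q+1)^d$ and $s_j:=\Lambda+\sum_{j'>j}c_{j'}$. Then every $Q\in\G_j$
satisfies
\begin{align*}
m_Q\le2p+12\,s_jw_Q .
\end{align*}
\end{lem}

\begin{proof}
Assume $m_Q>2p$. For $\gamma\ge2^{-j}$ and $x,x'\in Q$, the exponent of
$g_\gamma(x,x')$ lies in $[-d,0]$. By \eqref{eq:taylor}, replacing the
exponential by its Taylor polynomial of degree $q$ causes an error of at most
$1/(2B)$, and it produces a polynomial of degree at most $2q$ in $x$. The matrix
of $k_0+\dots+k_j$ on the points in $Q$ is therefore the sum of a matrix of rank
at most $p$ and a matrix of operator norm at most $m/(2B)\le\Lambda$.

Choose orthonormal vectors $u_1,\dots,u_{m'}$, with $m'\ge m_Q/2$, in the null
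space of the first of these matrices, and extend them by zero to $\R^m$. By
\eqref{eq:split}, the remaining part of $K$ on the points in $Q$ is positive
semidefinite with trace at most $m_Q(s_j+\lambda/n)$. Since
$\lambda/n\le\Lambda\le s_j$, we obtain $\sum_au_a^\top Ku_a\le3m_Qs_j$. Applying
the Cauchy--Schwarz inequality twice yields
\begin{align*}
w_Q=\sum_{i:\,x_i\in Q}(K^{-1})_{ii}\ge\sum_{a=1}^{m'}u_a^\top K^{-1}u_a
\ge\sum_{a=1}^{m'}\frac1{u_a^\top Ku_a}
\ge\frac{(m')^2}{3m_Qs_j}\ge\frac{m_Q}{12s_j},
\end{align*}
which proves the assertion.
\end{proof}

We call $(\Reg,\varphi)$ a \emph{candidate} if $\Reg$ is a dyadic
regionalization and $\varphi\colon\X\to\R$ satisfies $\varphi|_Q\in H_Q$ and
$\tau\|\varphi|_Q\|_{H_Q}^2\le2^{d+2}$ for all $Q\in\Reg$.

\begin{lem}\label{lem:structure}
There is a candidate $(\Reg,\varphi)$ with
\begin{align*}
|\Reg|\le C\ell^{d/2+2}(N+1)\qquad\text{and}\qquad
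\sum_{i=1}^m\big(\varphi(x_i)-f(x_i)\big)^2\le C\ell^{d+2}(N+1).
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: The regionalization.}
Call a box of level $j$ \emph{marked} if it contains a bad point or a heavy box
of some level $j'\ge j$. There are at most $N$ bad indices, so by
Lemma~\ref{lem:heavy} each level has at most $C\ell N$ marked boxes. Call a box
\emph{active} if its distance from a marked box of the same level is at most
$R:=\lceil8\sqrt\ell\,\rceil$. The parent of a marked box is marked, and passing
to parents does not increase distances. Hence the parent of an active box is
active.

Starting from $\G_0$, replace every active box of level less than $J$ by its
children, for as long as possible. This results in a dyadic regionalization
$\Reg$ with
\begin{align*}
|\Reg|\le1+2^d\cdot J\cdot(2R+1)^d\cdot C\ell N\le C\ell^{d/2+2}(N+1).
\end{align*}
For $Q\in\Reg$ of level $j_Q$, we keep only the scales up to $j_Q$ and define
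\begin{align*}
\varphi_Q:=\sum_{j=0}^{j_Q}\sum_{i'=1}^m\alpha_{i'}k_j(\cdot,x_{i'}).
\end{align*}

\emph{Step 2: Unmarked boxes interact weakly.}
Let $U_j$ be the set of indices of the points in unmarked boxes of level $j$.
All of these indices are good. We claim that the nonnegative matrix
\begin{align*}
M_j:=\big(k_j(x_i,x_{i'})/v_{i'}\big)_{i,i'\in U_j}
\end{align*}
satisfies $\|M_j\|^2\le C\ell^d$ in the operator norm.

Unmarked boxes are not heavy. By \eqref{eq:decay}, each row sum of $M_j$ is thus
at most $4e^d\sum_{z\in\Z^d}\omega(\|z\|_\infty)\le C$. To bound the column
sums, let $i'\in U_j$. For $j'\ge j$, the box of level $j'$ containing $x_{i'}$
is not heavy, so $c_{j'}\le4e^dv_{i'}$. Together with $\Lambda\le v_{i'}$, this
gives $s_j\le C\ell v_{i'}$. For every unmarked $Q\in\G_j$,
Lemma~\ref{lem:count} now yields
\begin{align*}
c_jm_Q\le2pc_j+48e^ds_j\le C\ell^dv_{i'} .
\end{align*}
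By \eqref{eq:decay}, each column sum of $M_j$ is therefore at most $C\ell^d$.
The claim follows from Schur's test. Writing $b^{(j)}$ for the restriction of
$b$ to $U_j$, we have $\|b^{(j)}\|_2^2\le N$ and thus
\begin{align}\label{eq:light}
\|M_jb^{(j)}\|_2^2\le C\ell^dN .
\end{align}

\emph{Step 3: The error at the good points.}
Let $x_i\in Q\in\Reg$ and $j_Q<j\le J$. Then $Q$ is not active, and neither is
the box of level $j$ containing $x_i$. Hence $i\in U_j$, and \eqref{eq:decay}
gives $k_j(x_i,x_{i'})\le c_je^{-R^2/16}\le c_jB^{-4}$ for all $i'\notin U_j$.
From $f(x_i)=(K\alpha)_i$, $\alpha_{i'}=b_{i'}/v_{i'}$ and \eqref{eq:split}, we
obtain for every $x_i\in Q\in\Reg$
\begin{align}\label{eq:remainder}
f(x_i)-\varphi_Q(x_i)=\Lambda\alpha_i+\sum_{j=j_Q+1}^J\big(M_jb^{(j)}\big)_i+\eta_i,
\end{align}
where $|\eta_i|\le\|\alpha\|_1(\lambda/n+B^{-4})\le4/n$ by \eqref{eq:alpha}.
Moreover, $|\Lambda\alpha_i|\le|b_i|$. By \eqref{eq:light}, the squares of
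\eqref{eq:remainder} over all good $i$ sum to at most
\begin{align*}
3N+3J^2\cdot C\ell^dN+48m/n^2\le C\ell^{d+2}(N+1).
\end{align*}

\emph{Step 4: The error at the bad points.}
Suppose that $Q\in\Reg$ contains a bad point. Then $j_Q=J$. If $Q$ contains no
good point, we replace $\varphi_Q$ by $0$. Otherwise, \eqref{eq:remainder} shows
that $|\varphi_Q|\le1+1+4/n\le4$ at a good point of $Q$. For $x,x'\in Q$,
$z\in\X$ and $\gamma\ge1/B$, we have
\begin{align*}
|g_\gamma(x,z)-g_\gamma(x',z)|\le\|\Theta(x-x')\|_2/\gamma
\le\sqrt d\,2^{-J}B\le\sqrt d\,B^{-2}.
\end{align*}
Since $\|\alpha\|_1\le2B$, the function $\varphi_Q$ oscillates by at most
$2\sqrt d/B\le1$ on $Q$. In both cases, the error at each bad point is at most
$6$. The bad points thus contribute at most $36N$ in total.

\emph{Step 5: The norms.}
In the definition of $\varphi_Q$, replace $g_\gamma$ by $g_{\min\{\gamma,B\}}$.
This changes its values by at most $\|\alpha\|_1\,dB^{-2}\le2d/n$ and so
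preserves the bound on the error. Now $\varphi_Q$ is a mixture, with total
absolute weight at most $2B$, of Gaussians $g_\gamma(\cdot,x_{i'})$ whose
bandwidths $\gamma/\theta_t$ lie in $[h_{j_Q,t},B^2]$. Put
\begin{align*}
\beta^2:=\prod_{t=1}^d\frac{\gamma/\theta_t}{h_{j_Q,t}}\le(B^22^J)^d\le(2B^5)^d .
\end{align*}
A comparison of Fourier transforms shows that $\beta^2k_Q-g_\gamma$ is a kernel
on $\R^d$. (This is the anisotropic form of the fact, used by
\citealp{koehler2023}, that Gaussian kernels form a family of type
$\boldsymbol\beta$.) Hence $\|g_\gamma(\cdot,x_{i'})|_Q\|_{H_Q}\le\beta$, and
consequently
\begin{align*}
\|\varphi_Q|_Q\|_{H_Q}^2\le4B^2(2B^5)^d=2^{d+2}/\tau .
\end{align*}
Setting $\varphi:=\varphi_Q$ on each $Q\in\Reg$ completes the proof.
\end{proof}

The last lemma is an oracle inequality of a standard type. We include its proof
because the candidates have to be allowed to depend on the inputs.

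\begin{lem}\label{lem:oracle}
Under Assumption~\ref{ass:general}, both versions of the localized SVM satisfy
\begin{align*}
\E\,\Ex(\floc)\le\frac Cn\;\E\inf_{(\Reg,\varphi)}
\left(\sum_{i=1}^n\big(\varphi(x_i)-f^*(x_i)\big)^2+\rho\,|\Reg|\right),
\end{align*}
where the infimum is taken over all candidates.
\end{lem}

\begin{proof}
Every element of $H_Q$ has the form $\sum_\mu a_\mu e_\mu$ with $\|a\|_2$ equal
to its norm. By \eqref{eq:taylor},
\begin{align*}
\sum_{|\mu|>q}e_\mu^2=e^{-2\|z_Q\|_2^2}\sum_{s>q}\frac{(2\|z_Q\|_2^2)^s}{s!}
\le\frac{(2d)^{q+1}}{(q+1)!}\le B^{-8d-4}.
\end{align*}
On the ball of radius $B^{4d}$ in $H_Q$, dropping the terms with $|\mu|>q$
therefore changes a function by at most $B^{-2}\le1/(2n)$, and it does not
increase the norm. The truncated functions lie in a space of dimension at most
$(q+1)^d$. By a volume comparison, this ball thus has a $1/n$-net in the
supremum norm with at most $\exp(C\ell^{d+1})$ elements. It contains the local
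SVMs of both versions, since $\tau\|f_Q\|_{H_Q}^2\le S_Q\le n$, and it contains
the restrictions of all candidates.

There are at most $(4d)^M$ dyadic regionalizations with $M$ boxes. Hence there
are nonrandom sets $\mathcal F_M$ of functions $\X\to[-1,1]$, with
$|\mathcal F_M|\le\exp(CM\ell^{d+1})$, such that $\floc$ is always within $1/n$
of an element of $\mathcal F_{|\Reg_n|}$.

For $\psi\colon\X\to\R$, put $Z_i(\psi):=(y_i-\psi(x_i))^2-(y_i-f^*(x_i))^2$. If
$|\psi|\le1$, then $|Z_i(\psi)|\le4$, $\E Z_i(\psi)=\Ex(\psi)$ and
$\E Z_i(\psi)^2\le16\,\Ex(\psi)$. From $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get
$\E\exp(-Z_i(\psi)/32)\le\exp(-\Ex(\psi)/64)$. Jensen's inequality and
$\rho=\ell^{d+2}$ then give, for $B$ large enough,
\begin{align*}
\E\max_{M\ge1,\,\psi\in\mathcal F_M}
\Big(n\Ex(\psi)-2\sum_{i=1}^nZ_i(\psi)-2\rho M\Big)
\le64\ln\sum_{M\ge1}|\mathcal F_M|\,e^{-\rho M/32}\le0 .
\end{align*}
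Passing from the net to $\floc$ yields
\begin{align}\label{eq:uniform}
n\,\E\,\Ex(\floc)\le2\,\E\Big(\sum_{i=1}^nZ_i(\floc)+\rho\,|\Reg_n|\Big)+12 .
\end{align}

Clipping does not increase the empirical risk. By Definition~\ref{def:method},
every candidate $(\Reg,\varphi)$ thus satisfies
\begin{align*}
\sum_{i=1}^nZ_i(\floc)+\rho\,|\Reg_n|\le\sum_{i=1}^nZ_i(\varphi)+(2^{d+2}+\rho)\,|\Reg| .
\end{align*}
For the truncated version, the same holds after truncating $\varphi$ on each
box, which changes its values by at most $1/n$. Given the inputs, the
conditional expectation of $Z_i(\varphi)$ is $(\varphi(x_i)-f^*(x_i))^2$. We
take this conditional expectation, then the infimum over all candidates, and
insert the result into \eqref{eq:uniform}. As $\rho\,|\Reg|\ge1$ absorbs the
additive constants, the assertion follows.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
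Fix a $B$-admissible pair $(k,\lambda)$ and draw $x_{n+1}$ from $\Prob^X$,
independently of $D_n$. For each realization of the inputs, apply
Lemma~\ref{lem:structure} with $f=f^*$ and use the resulting candidate in
Lemma~\ref{lem:oracle}. This gives
\begin{align}\label{eq:upper}
\E\,\Ex(\floc)\le\frac{C\big(\ell^{d+2}+\rho\,\ell^{d/2+2}\big)}{n}\,\big(\E\,N(f^*)+1\big)
\le\frac{C\ell^{2d+4}}{n}\,\big(\E\,N(f^*)+1\big).
\end{align}
By Lemma~\ref{lem:lower}, $\E\,N(f^*)\le456\,n\,\sigma^{-6}\,\E\,\Ex(\fglob)$.
Taking the infimum over $(k,\lambda)$ proves \eqref{eq:main}.

It remains to count the operations for the truncated version. A local SVM on
$n_Q$ points is a ridge regression with at most $C\ell^d$ features. Solving the
smaller of the primal and the dual system takes $Cn_Q\ell^{2d}$ operations. Each
point lies in $(J+1)^d$ boxes, so all nonempty boxes can be listed, and their
local SVMs computed, with $Cn\ell^{3d}$ operations. The regionalization $\Reg_n$
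is then found by dynamic programming. The optimal value of an empty box is
$\rho$. That of any other box $Q$ is the minimum of $S_Q+\rho$ and of the sums
of the optimal values of its two halves, over the at most $d$ possible halvings.
An evaluation follows at most $dJ$ halvings and computes at most $C\ell^d$
features.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:noise}]
Inequality \eqref{eq:upper} was derived without a condition on the variance. The
distribution $\tilde\Prob$ has marginal $\Prob^X$, regression function $f^*/2$
and conditional variance at least $1/4$. Since $N(f^*)\le4N(f^*/2)$, it suffices
to apply Lemma~\ref{lem:lower} to $\tilde\Prob$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
For the upper bound, halve $\X$ along the first coordinate. Let
$\varphi(x):=\frac12\exp(-\|x\|_2^2/B^2)$ on the left box and $\varphi(x):=0$ on
the right box. By the norm estimate in Step~5 of the proof of
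Lemma~\ref{lem:structure}, this is a candidate, and $|\varphi-f^*|\le B^{-2}$.
Lemma~\ref{lem:oracle} gives $\E\,\Ex(\floc)\le C\rho/n=C\ell^4/n$.

For the lower bound, put $M:=\lceil\sqrt n\,\rceil$, and let $f_a$ be obtained
by rotating $f^*$ along the circle by the angle $\pi a/M$. Since $k$ is
isotropic, $\E\,N(f_a)=\E\,N(f^*)$. The differences $\psi_a:=f_a-f_{a-1}$,
$a=1,\dots,M$, satisfy $N(\psi_a)\le2N(f_a)+2N(f_{a-1})$, and hence
\begin{align}\label{eq:rotations}
\sum_{a=1}^M\E\,N(\psi_a)\le4M\;\E\,N(f^*).
\end{align}
Up to null sets, the supports $I_a$ of the $\psi_a$ partition the circle. Each
of them has probability $1/M$, and $|\psi_a|=\frac12$ on $I_a$.

Fix $i$, let $I_a$ be the support containing $x_i$, and let $m_i$ be the number
of points in $I_a$. If $\sum|A_{ii'}|\le\frac12$, where the sum runs over all
$i'\ne i$ with $x_{i'}\in I_a$, then $|b_i|\ge\frac14$ for the function
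$\psi_a$. Otherwise, $\sum_{i'\ne i}A_{ii'}^2\ge1/(4m_i)$, and this term occurs
in $r_i$ for each of $\psi_1,\dots,\psi_M$. In either case, the index $i$
contributes at least $\min\{1/16,\,M/(4m_i)\}$ to $\sum_aN(\psi_a)$.

Since $\E\,m_i=1+n/M\le2M$, we have $m_i\le4M$ with probability at least $1/2$.
The left hand side of \eqref{eq:rotations} is therefore at least $m/32$, which
gives $\E\,N(f^*)\ge m/(128M)$. Lemma~\ref{lem:lower} with $\sigma=1/2$
completes the proof.
\end{proof}

\end{document}
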